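# The Price of Adaptation for Dyadic Bayesian CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic Bayesian CART is known to adapt to Hölder smoothness $\alpha$ in the supremum norm at the rate $(\log^2 n/n)^{\alpha/(2\alpha+1)}$, which has one logarithm more than the minimax rate. We determine how much of this loss can be recovered by changing the prior on trees. Over all tree priors, the optimal adaptive rate is
$$\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}\Big(\frac{\log n}{\log\log n}\Big)^{\frac{\alpha}{(2\alpha+1)^2}}.$$
One explicit prior attains it for every $\alpha$, and no prior improves on it outside a Lebesgue-null set of $\alpha$. In particular, exact minimax adaptation is impossible. Galton–Watson priors do strictly worse, whatever their split probabilities. For them we find the optimal rate, its sharp constant, and a prior attaining both.

## 1. Introduction

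Bayesian CART [6, 7] fits a step function on a partition drawn from a prior on trees. Its behaviour in quadratic loss has been studied in detail [10, 15]. For the supremum norm, the first results are due to Castillo and Ročková [5]. With midpoint splits, Gaussian coefficients and a Galton–Watson prior that splits with probability $\Gamma^{-l}$ at depth $l$, they obtain the adaptive rate
$$\varepsilon_n(\alpha)=(\log^2 n/n)^{\alpha/(2\alpha+1)}.$$
The minimax rate has $\log n$ in place of $\log^2n$, and spike-and-slab priors attain it [9].

Theorem 2 of [5] shows that $\varepsilon_n$ is sharp for the priors considered there, in a wavelet norm that dominates the supremum norm. The extra logarithmic loss reappears for optional Pólya trees [4] and in spatial adaptation [14], and it has been described as intrinsic to trees. Exact rates have been obtained with other constructions, such as the repulsive partitions of [14]. Recent bounds for greedy CART also hold up to logarithms [17].

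These results concern particular priors or algorithms. We ask what happens when the splits and the Gaussian coefficients are kept as in [5], while *the distribution of the tree is chosen freely*. Put $H=\log n/\log\log n$ and write rates as $(\Lambda/n)^{\alpha/(2\alpha+1)}$. The answer is as follows.

| Procedure | $\Lambda$ | Reference |
|---|---|---|
| Minimax rate; spike-and-slab priors | $\log n$ | [9] |
| Best prior on trees | $H^{1/(2\alpha+1)}\log n$ | Theorems 1 and 2 |
| Best Galton–Watson prior | $H\log n$ | Theorem 3 |
| Split probabilities $\Gamma^{-l}$ | $\log^2n$ | [5] |

The lower bound in the second line makes no assumption on the tree prior. To our knowledge, neither of the two intermediate rates has appeared before.

We work in the white noise model $dX(x)=f_0(x)dx+n^{-1/2}dW(x)$ on $(0,1]$. A node $v=(l,k)$, $0\le k<2^l$, has level $|v|=l$, interval $I_v=(k2^{-l},(k+1)2^{-l}]$ and Haar wavelet $\psi_v=2^{l/2}\psi(2^l\cdot-k)$. The extra index $(-1,0)$ stands for the constant function. The data are equivalent to
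$$Y_v=\theta_v+\epsilon_v,\qquad \theta_v=\sqrt n\,\langle f_0,\psi_v\rangle,\qquad \epsilon_v\overset{iid}{\sim}\mathcal N(0,1).$$
For $0<\alpha\le1$, the Hölder ball $\mathcal H^\alpha_M$ consists of the functions with $\|f\|_\infty\le M$ and $|f(x)-f(x')|\le M|x-x'|^\alpha$.

Section 2 describes the priors and their posteriors. Section 3 states the results and Section 4 discusses them. Sections 5–7 contain the proofs.

*Notation.* We set $L=\lfloor\log_2n\rfloor$, $\gamma=\log\log n$ and $y_v=Y_v^2/2$. Smoothness is also indexed by $t=1/(2\alpha+1)\in[1/3,1)$, so that $\alpha t=(1-t)/2$. The constants $c,C>0$ do not depend on $n$ or $f_0$ and may change from line to line. Inequalities are asserted for $n$ large enough.

## 2. Trees and Posteriors

### 2.1. Tree-shaped priors

We identify a full binary tree of depth at most $L$ with its set $T$ of internal nodes. Thus $T$ is a possibly empty set of nodes of levels $0,\dots,L-1$, closed under taking parents. The leaves of the tree partition $(0,1]$.

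Draw $T$ from an arbitrary distribution $\Pi_{\mathbb T}$, which may depend on $n$. Given $T$, draw a step function $f$ on the partition in either of the two ways used in [5, Theorem 1].

* *Wavelet prior:* the Haar coefficients indexed by $T'=T\cup\{(-1,0)\}$ are independent $\mathcal N(0,1)$.
* *$g$-prior with $g_n=n$:* the heights of $f$ on the leaves are independent $\mathcal N(0,n)$.

All our results hold for both choices. A *Galton–Watson prior* is a $\Pi_{\mathbb T}$ that splits nodes independently, with a probability $p_l\in[0,1]$ at level $l$, where $p_L=0$.

**Definition 1.** The posterior *contracts at radius $r_n$* over $\mathcal H^\alpha_M$ if
$$\sup_{f_0\in\mathcal H^\alpha_M}E_{f_0}\Pi[\|f-f_0\|_\infty>r_n\mid X]\to0.$$

### 2.2. A simplified posterior

Let $\Sigma_T$ be the prior covariance of the coefficients $\beta=(\beta_v)_{v\in T'}$. For the $g$-prior, its eigenvalues are $n|I_u|$, where $u$ ranges over the leaves. Hence $\det(n\Sigma_T)^{1/2}$ is proportional to $\prod_{v\in T}o_{|v|}$, with $o_l=\sqrt n$ for the wavelet prior and $o_l=n2^{-1-l/2}$ for the $g$-prior. Define the *weight* of a tree by
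$$w(T)\propto\Pi_{\mathbb T}(T)\prod_{v\in T}o_{|v|}^{-1}.\tag{1}$$
Every nonzero function $w\ge0$ arises from some prior. Let $\bar\Pi[\cdot\mid X]$ be the law of $(T,f)$ given by
$$\bar\Pi[T\mid X]\propto w(T)\exp\Big(\sum_{v\in T}y_v\Big),\qquad f=n^{-1/2}\sum_{v\in T'}(Y_v+\zeta_v)\psi_v,\tag{2}$$
where the $\zeta_v$ are independent $\mathcal N(0,1)$ variables, independent of $(X,T)$. We write $\mathbb P_{f_0}$ and $\mathbb E_{f_0}$ for the joint law and expectation of $(X,T,\zeta)$.

**Lemma 1.** *Let $f_0=f_{0,n}$ be bounded in $L^2$ and let $B_n$ be measurable sets. Then $E_{f_0}\Pi[f\in B_n\mid X]\to0$ if and only if $\mathbb P_{f_0}(f\in B_n)\to0$.*

*Proof.* By Bayes' formula, the posterior has density $e^{-Q}/\mathbb E[e^{-Q}\mid X]$ with respect to (2), where $Q=\beta'\Sigma_T^{-1}\beta/2\le\|f\|_2^2/2$. Since $2^L\le n$, we have $\mathbb EQ\le1+\|f_0\|_2^2/2\le C$. The denominator lies between $e^{-\mathbb E[Q\mid X]}$ and $1$. Let $a$ and $\bar a$ be the two probabilities in the statement. Markov's inequality gives $a\le e^u\bar a+C/u$ and $\bar a\le e^ua+C/u$ for every $u>0$. ∎

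All proofs may therefore use (2). We record three elementary bounds. For $f_0\in\mathcal H^\alpha_M$ and any bounded $g$,
$$\theta_v^2\le M^2n2^{-|v|/t},\qquad \|g\|_\infty\ge2^{|v|/2}|\langle g,\psi_v\rangle|.\tag{3}$$
Let $\mathcal A$ be the event that $|\epsilon_v|,|\zeta_v|\le2\sqrt{\log n}$ whenever $|v|<L$. Its probability tends to one. Let $f_{0,T}$ be obtained by averaging $f_0$ on each leaf. On $\mathcal A$,
$$|f-f_{0,T}|\le C\sqrt{2^l\log n/n}\quad\text{on every leaf of level at most }l.\tag{4}$$

## 3. Optimal Rates for Dyadic Bayesian CART

### 3.1. A lower bound for all tree priors

Define
$$\lambda(t)=H^t\gamma,\qquad\Lambda(t)=H\lambda(t)=H^t\log n,\qquad\rho_n(\alpha)=(\Lambda(t)/n)^{\alpha t}.$$
The rate $\rho_n$ is the one in the abstract. It satisfies
$$\rho_n^2(\alpha)=\Big(\frac{\Lambda(t)}n\Big)^{1-t}=\Big(\frac n{\lambda(t)}\Big)^t\,\frac{\log n}n.\tag{5}$$

**Theorem 1.** *Consider any sequence of priors $\Pi_{\mathbb T}$. For Lebesgue-almost every $\alpha\in(0,1]$, there are no $M>0$ and $r_n=o(\rho_n(\alpha))$ such that the posterior contracts at radius $r_n$ over $\mathcal H^\alpha_M$.*

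So no tree prior attains the minimax rate on an interval of smoothness values, however short. As in Le Cam's theorem on superefficiency, an exceptional set must be allowed. For a given $\alpha$, the point mass at the flat tree of depth $\lceil t\log_2(n/\log n)\rceil$ attains the minimax rate.

Identity (5) has a heuristic reading. Suppose that extending a branch by one level costs $\lambda$ in log-weight. Coefficients with $\theta_v^2\approx\lambda$ can then pull many branches down to resolution $(n/\lambda)^t$, and the last expression in (5) is the squared noise at that resolution. An isolated bump, however, must pay the accumulated cost $\Lambda$ of its whole branch, and the middle expression is the resulting squared bias. Adaptation imposes a cost at every level in a range. The last $H$ or so levels dominate the sum, which gives $\Lambda\approx H\lambda$.

### 3.2. A prior that attains the bound

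Call $v\in T$ a *twig* if neither of its children belongs to $T$. Let $R_l(T)$ be the number of twigs of level at least $l$, and write $\Lambda_l=\Lambda(l/L)$.

**Definition 2.** The *ranked prior* is the prior corresponding, through (1), to
$$w(T)=\prod_{v\text{ twig of }T}e^{-\Lambda_{|v|}}R_{|v|}(T)^{\gamma}.\tag{6}$$

Each twig pays for its depth and receives a discount that grows with the number of twigs at least as deep. A twig that outgrows many others loses its discount. This stops the noise from extending a few branches out of many, and it leaves the cost of an isolated branch unchanged.

**Theorem 2.** *Under the ranked prior, for every $\alpha\in(0,1]$ and $M>0$ there is a constant $C=C(\alpha,M)$ such that the posterior contracts at radius $C\rho_n(\alpha)$ over $\mathcal H^\alpha_M$.*

The discount is reminiscent of the $k\log(n/k)$ penalties of [1, 3], although twigs are ranked here by depth.

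**Extension 1.** For the wavelet prior, Theorems 1 and 2 hold for all $\alpha>0$ if the Haar basis is replaced by a periodized Daubechies basis, and $\mathcal H^\alpha_M$ by the ball defined by $|\langle f,1\rangle|\le M$ and $|\langle f,\psi_v\rangle|\le M2^{-|v|(\alpha+1/2)}$. Only the constants change in (3), and (4) holds for trees of depth at most $l$, with $f_{0,T}$ the projection on the selected wavelets. In Section 5, take $\phi_v=\psi_v$, let $t$ range over $[t_0,t_1]\subset(0,1)$, replace $L/4$ by $t_0L/2$, and adjust the numerical constants.

### 3.3. The best Galton–Watson prior

For $\kappa>0$, let
$$r_n(\kappa)=\Big(\frac{(\alpha+1)(2\alpha+1)}{\alpha^2}\,M^{1/\alpha}\,\kappa\,\frac{\log^2n}{n\log\log n}\Big)^{\frac{\alpha}{2\alpha+1}},$$
and set
$$\kappa^*(\alpha)=\int_{1/3}^t\frac{s}{1-s}\,ds=\log\frac{2\alpha+1}{3\alpha}-\frac{2(1-\alpha)}{3(2\alpha+1)}.$$
With $\delta=\gamma^{-1/2}$, define split probabilities backwards from $p_L=0$ by
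$$\frac{p_l(1-p_{l+1})^2}{1-p_l}=o_le^{-\tau_l},\qquad\tau_l=(1+\delta)\frac{l}{L-l}\,H\log2\cdot\mathbb 1\{l\ge(1/3-\delta)L\}.\tag{7}$$
This prior has weights $w(T)\propto\prod_{v\in T}e^{-\tau_{|v|}}$.

**Theorem 3.**

(i) *Under (7), the posterior contracts at radius $r_n(\kappa)$ over $\mathcal H^\alpha_M$ for all $\alpha\in(0,1]$, $M>0$ and $\kappa>\kappa^*(\alpha)$.*

(ii) *Consider any Galton–Watson priors whose posterior contracts at radius $\varepsilon_n(\alpha')\log\log n$ over $\mathcal H^{\alpha'}_1$ for every $\alpha'\in(0,1)$. Then, for all $\alpha\in(0,1)$, $M>0$ and $0<\kappa<\kappa^*(\alpha)$,*
$$\inf_{f_0\in\mathcal H^\alpha_M}E_{f_0}\Pi[\|f-f_0\|_\infty\le r_n(\kappa)\mid X]\to0.\tag{8}$$

(iii) *For any sequence of Galton–Watson priors, Theorem 1 holds with $\rho_n(\alpha)$ replaced by $(H\log n/n)^{\alpha t}$.*

The hypothesis of (ii) is weaker than the conclusion of [5, Theorem 1]. Among all Galton–Watson priors that adapt in that sense, (7) is therefore optimal to first order, simultaneously for all $\alpha\in(0,1)$ and $M$. The first factor in $r_n(\kappa)$ comes from a one-sided version of the extremal problem behind the exact minimax constants of Korostelev [11] and Donoho [8].

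## 4. Discussion

The obstruction in Theorem 1 comes from selecting the tree through the likelihood. Tree-shaped estimators as such lose nothing. Take the smallest tree containing all nodes with $|Y_v|>3\sqrt{\log n}$, a rule of the type studied by Autin [2]. By (3) and (4), least squares on this tree is adaptively minimax. Theorem 1 shows that no prior on trees gives a posterior that performs as well.

The Gaussian coefficient priors are part of the statement. If the coefficients in the tree could have an atom at zero, the full tree would reproduce a spike-and-slab prior.

The results are asymptotic and concern the one-dimensional white noise model. We have not determined the sharp constant in Theorems 1 and 2, and we have not studied computation or credible bands under the ranked prior.

## 5. Proof of Theorem 1

We first give an inequality satisfied by every tree posterior, and then apply it to a cycle of signals.

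### 5.1. A cycle inequality

The next lemma expresses the cyclic monotonicity of the gradient of a convex function. Rochet [13] uses the same property to characterize implementable allocation rules.

**Lemma 2.** *Let $g_0,\dots,g_m=g_0$ be signals with coefficient vectors $\theta^i=(\theta^i_v)_{0\le|v|<L}$. Then*
$$\sum_{i<m}\sum_v\mathbb P_{g_i}(v\in T)\big[(\theta_v^{i+1})^2-(\theta_v^i)^2\big]\le2\sum_{i<m}\|\theta^{i+1}-\theta^i\|_1.$$

*Proof.* The function $\Phi(y)=\log\sum_Tw(T)\exp(\sum_{v\in T}y_v)$ is convex, and $\partial_v\Phi=\bar\Pi[v\in T\mid X]\in[0,1]$. Put $y^i_v=(\theta^i_v+\epsilon_v)^2/2$. Then
$$\sum_{i<m}\langle\nabla\Phi(y^i),y^{i+1}-y^i\rangle\le\sum_{i<m}\{\Phi(y^{i+1})-\Phi(y^i)\}=0.$$
Expand the squares, take expectations and use $E|\epsilon_v|\le1$. ∎

### 5.2. Test signals

Fix a Lipschitz function $\phi$ on $\mathbb R$, supported in $[1/4,3/4]$, with $\int\phi=0$ and $\langle\phi,\psi\rangle=1$. Set $\phi_v=2^{l/2}\phi(2^l\cdot-k)$ for $v=(l,k)$. These functions have three properties.

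* The Haar expansion of $\phi_v$ involves only $v$ and its descendants. The coefficient at $v$ is $1$, and those $m$ levels below are $O(2^{-3m/2})$. Their $\ell^1$-norm is therefore at most $C$.
* $\phi_v$ vanishes on $I_u$ if $u$ is a leftmost descendant of $v$, at least two levels below it.
* For any set $V$ of nodes of level $l$, the sum $\sum_{v\in V}\phi_v$ lies in the $\alpha$-Hölder ball of radius $C2^{l/(2t)}$, with $C$ independent of $\alpha$.

### 5.3. Counting the good smoothness values

Fix $M>0$, $t_1<1$ and a small $\eta>0$. Constants in this subsection do not depend on $\eta$. Let $A_n$ be the set of $t\in[1/3,t_1]$ such that
$$\sup_{f_0\in\mathcal H^\alpha_M}\mathbb P_{f_0}\big(\|f-f_0\|_\infty>\eta\rho_n(\alpha)\big)\le\eta.$$
We show that, for large $n$, $A_n$ is covered by intervals of total length at most $C\eta^2$. This suffices. Indeed, any $t\le t_1$ with contraction at a radius $o(\rho_n)$ over $\mathcal H_M^\alpha$ belongs to $\liminf A_n$, which has outer measure at most $C\eta^2$ by Fatou's lemma. We then let $\eta\to0$, and take $t_1\to1$ and $M\to0$ along sequences.

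Define
$$\ell(t)=\lceil t\log_2(n/\lambda(t))\rceil,\qquad j(t)=\lceil t\log_2(n/\Lambda(t))\rceil.$$
Both lie in $(L/4,L)$, and $\ell(t)-j(t)\le1+\log_2H$. Consider a window $W=[t_-,t_-+1/\gamma]$ that meets $A_n$, with $t_-\ge1/3$. Choose $t^*\in A_n\cap W$ maximizing $\ell$, and put $j=j(t^*)$.

Among the values $\ell(t)\le j$ taken on $A_n\cap W$, keep those of the more frequent parity. Call them $l_1<\dots<l_q$, where $l_i=\ell(s_i)$ and $s_i\in A_n\cap W$. We will bound $q$.

Let $K=2^{\lfloor L/4\rfloor}$. Let $V_l$ consist of the leftmost descendants at level $l$ of the $K$ nodes of level $\lfloor L/4\rfloor$. Set $a^2=c_0\lambda(t_-)$, $b^2=4\eta^2\Lambda(t^*)$ and
$$g=\frac b{\sqrt n}\sum_{v\in V_j}\phi_v,\qquad h_i=\frac a{\sqrt n}\sum_{m=1}^i\sum_{v\in V_{l_m}}\phi_v\quad(0\le i\le q).$$
If $c_0=c_0(M)$ and $\eta$ are small, then $g$ lies in the ball of radius $M$ and index $t^*$, and $h_i$ lies in the ball of radius $M$ and index $s_i$.

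*The signal $g$ must be selected.* If $v\in V_j\setminus T$, then (3) and (5) give an error of at least $2^{j/2}b/\sqrt n\ge2\eta\rho_n$, with $\rho_n$ taken at $t^*$. Hence $\mathbb P_g(v\in T)\ge1/2$ for each $v\in V_j$. The same holds for its ancestors.

*The last layer of $h_i$ must be mostly rejected.* Suppose $|T\cap V_{l_i}|\ge\sqrt K$. Given $(X,T)$, the variables $\epsilon_v+\zeta_v$ are independent and normal with variance one. Each exceeds $\frac13\sqrt{\log n}$ in absolute value with probability at least $n^{-1/18-o(1)}$. As $\sqrt K\asymp n^{1/8}$, this happens for some $v\in T\cap V_{l_i}$ with conditional probability at least $1/2$. By (3) and (5), the error is then at least $\rho_n/3$, with $\rho_n$ taken at $s_i$. Since $s_i\in A_n$,
$$\mathbb E_{h_i}|T\cap V_{l_i}|\le\sqrt K+2\eta K\le3\eta K.\tag{9}$$

Apply Lemma 2 to the cycle $0,g,h_q,h_{q-1},\dots,h_0=0$. The terms on its left side are bounded as follows.

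* The step $0\to g$ is nonnegative.
* The step $g\to h_q$ contributes at least $Kqa^2/2-CKb^2$, because $h_q$ has $\theta_v=a$ on each $V_{l_i}$.
* The step $h_i\to h_{i-1}$ changes only the coefficients at or below $V_{l_i}$, where those of $h_{i-1}$ vanish. By (9), it contributes at least $-C\eta Ka^2$.

The right side is at most $CK(qa+b)$. Since $a,b\to\infty$, we obtain for small $\eta$
$$q\le Cb^2/a^2\le C\eta^2H^{1+1/\gamma}\le C\eta^2H.$$
Thus $\ell$ takes at most $2q+1+\log_2H\le C\eta^2H$ values on $A_n\cap W$. The derivative of $t\log_2(n/\lambda(t))$ is $(1+o(1))\log_2n$, so each value is taken on an interval of length at most $1/\log n$. The set $A_n\cap W$ is therefore covered by intervals of total length at most $C\eta^2/\gamma$. Summing over at most $\gamma$ windows completes the proof. ∎

## 6. Proof of Theorem 2

As in [5], we compare a tree with pruned and extended versions of itself. The main difficulty is to exclude deep nodes. One more level costs about $\lambda(t)=o(\log n)$, while the largest noise term $y_v$ at that level is of order $\log n$, so a plain union bound fails. We instead bound the probability of selecting a node by the probabilities of selecting its ancestors.

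### 6.1. A selection lemma

Let $w\ge0$ be any nonzero weight function, and write $\mu_u=\bar\Pi[u\in T\mid X]$. Let $v_0,\dots,v_\ell$ be a branch starting at the root, with $1\le\ell<L$, and abbreviate $y_i=y_{v_i}$. By convention, $v_{-1}$ belongs to every tree.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $\Delta_{-1},\dots,\Delta_{\ell-1}\ge0$ satisfy $\Delta_{\ell-1}\ge C_0(\theta_{v_\ell}^2+\log L)$, and let*
$$\mathcal G=\Big\{\sum_{d<i\le\ell}y_i\ge\Delta_d\ \text{ for all }-1\le d<\ell\Big\}.$$
*Then*
$$\mathbb E[\mu_{v_\ell}\mathbb 1_{\mathcal G}]\le\sum_{d=-1}^{\ell-1}2^{\ell-d}e^{-\Delta_d/1600}\,\mathbb E\mu_{v_d}.$$

*Proof.* For $-1\le d\le\ell$, let $m_d$ be the probability under (2) that $v_d$ is the last node of the branch in $T$, *computed with $y_\ell$ replaced by $0$*. Thus $m_d\propto q_d\exp(\sum_{i\le\min(d,\ell-1)}y_i)$, where $q_d$ depends only on the data off the branch.

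For $d<\ell$, put $\bar m_d=m_d/(m_{-1}+\dots+m_d)$, with $0/0=0$. This ratio does not involve $y_{d+1},\dots,y_\ell$. It equals $\bar\Pi[v_d\in T\mid v_{d+1}\notin T,X]$ whenever the latter is defined. Consequently
$$m_d\le\bar m_d\le\mu_{v_d},\qquad m_\ell\le\mu_{v_\ell}\le\min(1,e^{y_\ell}m_\ell).$$

For integers $z\ge\Delta_{\ell-1}$, define
$$\mathcal B_z=\Big\{m_\ell\ge e^{-z},\ \ \sum_{d<i<\ell}y_i\ge\Delta_d-z\ \text{ for all }d<\ell\Big\}.$$
These events are independent of $y_\ell$. Suppose that $\mathcal G$ holds and $m_\ell>0$, and take $z=\lceil\max(y_\ell,-\log m_\ell)\rceil$. Then $\mathcal B_z$ holds and $\mu_{v_\ell}\le e^{0.9(y_\ell-z+1)}$. We use the identity
$$\mathbb Ee^{ay_v}=(1-a)^{-1/2}\exp\frac{a\theta_v^2}{2(1-a)},\qquad0<a<1,\tag{10}$$
to deduce
$$\mathbb E[\mu_{v_\ell}\mathbb 1_{\mathcal G}]\le8e^{4.5\theta_{v_\ell}^2}\sum_{z\ge\Delta_{\ell-1}}e^{-0.9z}\,\mathbb P(\mathcal B_z).\tag{11}$$

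On $\mathcal B_z$, let $d$ be the largest index with $m_d\ge e^{-z/2}$. It exists because $e^{z/2}\ge L+1$. We distinguish three cases.

*Case 1: $d=\ell$ or $\Delta_d\le11z$.* If $d=\ell$, replace it by $\ell-1$. We then have an index $d<\ell$ with $\Delta_d\le11z$ and $\mu_{v_d}\ge e^{-z/2}$. For each such $d$, Markov's inequality bounds the probability by
$$e^{z/2}\,\mathbb E\mu_{v_d}\le e^{0.6z}e^{-\Delta_d/110}\,\mathbb E\mu_{v_d}.$$

In the remaining cases, $\Delta_d>11z$ and $d\le\ell-2$. Put $J=\{v_{d+1},\dots,v_{\ell-1}\}$. On $\mathcal B_z$, the Euclidean norm of $Y_J$ satisfies
$$\|Y_J\|^2\ge2(\Delta_d-z)\ge\max(\Delta_d,20z).$$

*Case 2: $\|\epsilon_J\|>\|Y_J\|/20$.* The independent events $\{\bar m_d\ge e^{-z/2}\}$ and $\{\|\epsilon_J\|^2>\Delta_d/400\}$ both occur. Since $\mathbb Ee^{\|\epsilon_J\|^2/4}=2^{|J|/2}$, the probability for a given $d$ is at most
$$e^{z/2}\,2^{\ell-d}e^{-\Delta_d/1600}\,\mathbb E\mu_{v_d}.$$

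*Case 3: $\|\epsilon_J\|\le\|Y_J\|/20$.* Here we use a perturbation, in the spirit of the isolation lemma [12]. Fix $d$ and the data outside $J$. Consider the injective map
$$Y_J\mapsto\sigma Y_J,\qquad\sigma=(1+2z/\|Y_J\|^2)^{1/2}.$$
On the event in question, $0\le\sigma-1\le z/\|Y_J\|^2\le1/20$. The Jacobian is $\sigma^{|J|-2}\ge1/2$. The Gaussian log-density decreases by
$$(\sigma-1)\langle\epsilon_J,Y_J\rangle+\tfrac12(\sigma-1)^2\|Y_J\|^2\le\frac z{20}+\frac z{40}<\frac z{10}.$$
So the event has probability at most $2e^{z/10}$ times that of its image.

The map increases every $y_u$, $u\in J$, and increases their sum by exactly $z$. Before renormalization, it multiplies $m_\ell$ by $e^z$, leaves $m_i$ unchanged for $i\le d$, and multiplies the other $m_i$ by at most $e^z$. Since $m_i<e^{-z/2}$ for $i>d$, the new value of $m_\ell$ is at least
$$\frac{e^ze^{-z}}{1+Le^{z/2}}\ge\frac{e^{-z/2}}{L+1}.$$
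By Markov's inequality, the image has probability at most $(L+1)e^{z/2}\,\mathbb E\mu_{v_{\ell-1}}$. Summing over $d$, Case 3 has probability at most
$$2L(L+1)e^{0.6z}\,\mathbb E\mu_{v_{\ell-1}}\le e^{0.7z}e^{-\Delta_{\ell-1}/20}\,\mathbb E\mu_{v_{\ell-1}},$$
provided $C_0$ is large.

Altogether, $\mathbb P(\mathcal B_z)$ is at most $3e^{0.7z}$ times the sum in the statement. Insert this in (11). The remaining factor $24e^{4.5\theta_{v_\ell}^2}\sum_{z\ge\Delta_{\ell-1}}e^{-0.2z}$ is at most one for large $C_0$. ∎

### 6.2. Prior ratios

From now on $w$ is given by (6), and $R_l=R_l(T)$.

**Lemma 4.** (a) *If $T^+$ is obtained from $T$ by adding a node $u\notin T$ and its ancestors, then*
$$\log\frac{w(T^+)}{w(T)}\ge-\Lambda_{|u|}-\gamma\log n.$$

(b) *Let $v_0,\dots,v_\ell$ be the branch leading to a twig of $T$. Let $b$ be the largest index such that $v_b$ has two children in $T$, with $b=-1$ if there is none. For $b\le d<\ell$, put $T^d=T\setminus\{v_{d+1},\dots,v_\ell\}$. Then*
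$$\log\frac{w(T^d)}{w(T)}\ge\begin{cases}\Lambda_\ell-\Lambda_d+\gamma\log(R_d/R_\ell)-\gamma(\ell-d),&d>b,\\ \Lambda_\ell-\gamma\log n-\gamma L,&d=b.\end{cases}$$

*Proof.* In (a), $u$ becomes a twig. At most one twig is lost, and it is an ancestor of $u$. Hence no $R_l$ decreases. The factor of the lost twig in (6) is at most $n^\gamma$.

In (b) with $d>b$, the twig moves from level $\ell$ to level $d$, and $R_l$ drops by one exactly for $d<l\le\ell$. With $d=b$, the twig disappears and $R_l$ drops by one for all $l\le\ell$. An affected level $l$ has at most $R_l-1$ other twigs. Together they lose at most $\gamma(R_l-1)\log\{R_l/(R_l-1)\}\le\gamma$ in log-weight. The remaining terms come from the twig that is moved or removed. ∎

### 6.3. The depth of the tree

Fix $\alpha$ and $M$, and write $\lambda=\lambda(t)$ and $\Lambda=\Lambda(t)$. Let
$$\ell^*=\lceil t\log_2(16C_0M^2n/\lambda)\rceil.$$
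By (3), $\theta_v^2\le\lambda/(16C_0)$ whenever $|v|\ge\ell^*$.

**Lemma 5.** *Uniformly over $f_0\in\mathcal H^\alpha_M$, the probability that $T$ contains a node of level at least $\ell^*$ tends to zero.*

*Proof.* We have $\ell^*/L=t+O(1/H)$, so $\Lambda_{\ell^*-1}\sim\Lambda$. The sequence $\Lambda_l$ is convex and has ratio $H^{1/L}$. For $\ell\ge\ell^*$ and $0\le d<\ell$, it follows that
$$\Lambda_\ell-\Lambda_d\ge\Lambda_{\ell^*-1}\frac{\log H}L\ge\frac\lambda2,\qquad\frac{\Lambda_\ell-\Lambda_d}{\ell-d}\ge\frac{\Lambda_\ell-\Lambda_0}{L}\ge\frac{H^t}2.\tag{12}$$

*Step 1: classes of trees.* Classify the trees in question by the following quantities:

* the largest level $\ell\ge\ell^*$ present in $T$;
* the power of two $\nu$ with $\nu\le R_\ell<2\nu$;
* for $0\le d<\ell$, the least $k_d\in\{1,2,4,\dots\}$ with $k_d\ge\log(R_d/\nu)$.

The sequence $(k_d)$ is nonincreasing and takes values in a set of size $O(\gamma)$. There are therefore at most $e^{C\gamma^2}$ classes. As $\gamma^2=o(\lambda)$, it suffices to show that each class $\mathcal C$ has probability at most $3Le^{-c\lambda}$.

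Let $N_d$ be the number of nodes of $T$ at level $d$, and put $N_{-1}=1$ and $k_{-1}=0$. Every node of $T$ has a twig at or below it. Hence, in $\mathcal C$,
$$N_\ell\ge\nu,\qquad N_d\le\nu e^{k_d},\qquad\log(R_d/R_\ell)\ge k_d/2-1\quad(d\ge0\text{ in the last bound}).\tag{13}$$
In particular,
$$\bar\Pi[T\in\mathcal C\mid X]\le\nu^{-1}\sum_{|v|=\ell}\bar\Pi[v\in T,\ T\in\mathcal C\mid X].\tag{14}$$
Set
$$\Delta_d=\lambda/8+\gamma(\ell-d+k_d)/4,\qquad-1\le d<\ell.$$
Let $\mathcal G_v$ be the event of Lemma 3 for the branch $v_0,\dots,v_\ell=v$.

*Step 2: branches for which $\mathcal G_v$ fails.* Suppose $\sum_{d<i\le\ell}y_i<\Delta_d$. If $v\in T$ and $T\in\mathcal C$, then $v$ is a twig. Map $T$ to $T^{\max(d,b)}$, in the notation of Lemma 4. This map is injective, since adding the whole branch recovers $T$. It reduces $\sum_{u\in T}y_u$ by less than $\Delta_d$.

If $d>b$, then by Lemma 4, (12) and (13), the log-weight increases by at least
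$$\lambda/4+(\ell-d)H^t/4+\gamma(k_d/2-1)-\gamma(\ell-d)\ge2\Delta_d.$$
In this case the new tree contains $v_d$ and has the same $N_d$. If $d\le b$, the log-weight increases by at least $\Lambda/2\ge2\Delta_d+\log n$, because $\Delta_d=O(\gamma\log n)=o(\Lambda)$. Therefore
$$\bar\Pi[v\in T,\ T\in\mathcal C\mid X]\le e^{-\Delta_d}\big\{\bar\Pi[v_d\in T,\ N_d\le\nu e^{k_d}\mid X]+n^{-1}\big\}.$$
A given $v_d$ corresponds to at most $2^{\ell-d}$ nodes $v$. These branches thus contribute at most $2\sum_d2^{\ell-d}e^{k_d-\Delta_d}$ to (14).

*Step 3: branches for which $\mathcal G_v$ holds.* Apply Lemma 3 to the weight function $w\mathbb 1_{\mathcal C}$, so that $\mu_u=\bar\Pi[u\in T\mid T\in\mathcal C,X]$. Its hypothesis holds because $\Delta_{\ell-1}\ge\lambda/8$. The summand in (14) is at most $\mu_v$, and (13) gives $\sum_{|v|=\ell}\mu_{v_d}\le2^{\ell-d}\nu e^{k_d}$. The expected contribution to (14) is hence at most $\sum_d4^{\ell-d}e^{k_d-\Delta_d/1600}$.

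Combining the two contributions and using $\gamma\to\infty$, we get
$$\mathbb P(T\in\mathcal C)\le3\sum_{d=-1}^{\ell-1}4^{\ell-d}e^{k_d-\Delta_d/1600}\le3Le^{-\lambda/12800}.\qquad∎$$

### 6.4. Large coefficients and the final bound

Suppose $\theta_u^2\ge25\Lambda$. Then $|u|<\ell^*$, and $y_u\ge8\Lambda$ on $\mathcal A$. The map $T\mapsto T^+$ of Lemma 4(a) is at most $L$-to-one and lowers the log-weight by at most $2\Lambda$. Hence $\bar\Pi[u\notin T\mid X]\le Le^{-6\Lambda}$ on $\mathcal A$. A union bound shows that $T$ contains all such nodes with probability tending to one. In that case, (3) gives
$$\|f_{0,T}-f_0\|_\infty\le\sum_{l\ge0}2^{l/2}\min\big(5\sqrt{\Lambda/n},\ M2^{-l(\alpha+1/2)}\big)\le C\rho_n.$$
By Lemma 5, (4) and (5), we also have $\|f-f_{0,T}\|_\infty\le C\sqrt{2^{\ell^*}\log n/n}\le C\rho_n$ with probability tending to one. All bounds are uniform over $\mathcal H^\alpha_M$. ∎

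## 7. Proof of Theorem 3

For $r=r_n(\kappa)$ and $h=(r/M)^{1/\alpha}$, direct integration gives
$$\frac n2\int_0^h(r-Mx^\alpha)^2dx=\frac{\alpha^2\,nr^2h}{(\alpha+1)(2\alpha+1)}=\kappa H\log n.\tag{15}$$

### 7.1. The upper bound

*The noise is negligible.* Put
$$j=\lceil t\log_2(n\gamma^3/\log n)\rceil,\qquad k=j+\lfloor(1-t)\log_2\log n-4\log_2\gamma\rfloor,\qquad a=1-\delta/4.$$
For $|v|\ge j$ we have $\theta_v^2\le M^2H/\gamma^2$, so (10) gives $\mathbb Ee^{ay_v}\le e^{o(\delta H)}$. Since $\tau_l$ is nondecreasing and $j/L=t+o(\delta)$,
$$\mathbb Ee^{a(y_v-\tau_{|v|})}\le x:=\tfrac12\,2^{-(1+\delta/2)Ht/(1-t)}\le\tfrac14,\qquad j\le|v|<L.$$

Define $Z_u=1$ at level $L$. At lower levels put $Z_u=1+e^{y_u-\tau_{|u|}}Z_{u'}Z_{u''}$, where $u',u''$ are the children of $u$. This is the total posterior weight of the subtrees rooted at $u$. By independence and subadditivity of $z\mapsto z^a$, backward induction yields $\mathbb EZ_u^a\le2$ for $|u|\ge j$.

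Let $|v|=k$, and let $v_j,\dots,v_k=v$ be the end of its branch. Then
$$\bar\Pi[v\in T\mid X]\le\prod_{i=j}^ke^{y_{v_i}-\tau_i}\prod_uZ_u,$$
where $u$ runs over the $k-j+2$ children of these nodes that are off the branch. The factors are independent. A probability is at most its own $a$-th power, so
$$\mathbb P(v\in T)\le2(2x)^{k-j+1}\le2n^{-t(1+\delta/3)}.$$
Also $2^k\le2n^t(\log n)^{1-2t}\gamma^{3t-4}$. Thus $T$ has no node of level $k$, with probability tending to one. By (4),
$$\|f-f_{0,T}\|_\infty^2\le C\gamma^{3t-4}(\log^2n/n)^{1-t}=o(r_n^2(\kappa)).$$

*The bias is at most $r=r_n(\kappa)$ when $\kappa>\kappa^*$.* Call a dyadic interval $I$ *bad* if $|f_0(x_0)-\bar f_I|>r$ for some $x_0\in I$, where $\bar f_I$ is the mean of $f_0$ on $I$. The function $f_0$ takes the value $\bar f_I$ in $I$, necessarily at a distance greater than $h$ from $x_0$.

Let $D$ be the largest dyadic interval with $x_0\in D\subset I$ and $|D|<4h$. Either $D=I$ or $|D|\ge2h$. In both cases $D$ contains an interval of length $h$ with endpoint $x_0$. By (15),
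$$n\int_D(f_0-\bar f_I)^2\ge2\kappa H\log n.$$

Fix a large integer $m$. Let $S$ consist of the nodes from $I$ down to $D$, together with the descendants of $D$ fewer than $m$ levels below it. The function $n^{-1/2}\sum_{v\in S}\theta_v\psi_v$ approximates $f_0-\bar f_I$ on $D$ to within $M(2^{2-m}h)^\alpha$. Hence
$$\|\theta_S\|\ge(1-C2^{-m\alpha})\sqrt{2\kappa H\log n}.$$
Since $|D|\ge h\ge n^{-t}$, a Riemann sum in (7) gives
$$\sum_{v\in S}\tau_{|v|}\le\sum_{l\le t\log_2n}\tau_l+O(2^mH)=(\kappa^*+o(1))H\log n.$$

There are at most $2n$ bad intervals, and we fix one deterministic set $S$ for each. Projecting the noise on $\theta_S$ shows that $\|Y_S\|\ge\|\theta_S\|-2\sqrt{\log n}$ for all of them, with probability tending to one. On this event, and for $m$ large, the injection $T\mapsto T\cup S$ gives
$$\bar\Pi[I\text{ is a leaf}\mid X]\le\exp\sum_{v\in S}(\tau_{|v|}-y_v)\le e^{-cH\log n}.$$
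So with probability tending to one no leaf is bad, and $\|f-f_0\|_\infty\le(1+o(1))r_n(\kappa)$, uniformly over $\mathcal H^\alpha_M$. As $\kappa>\kappa^*$ was arbitrary, (i) follows.

### 7.2. The cost of a short segment

Now let the $p_l$ be arbitrary. The law (2) of $T$ is again a branching process, by the recursion used for optional Pólya trees [16], [4, Proposition 2.7]. Explicitly, put $U_u=1$ at level $L$, and
$$W_u=p_{|u|}o_{|u|}^{-1}e^{y_u}U_{u'}U_{u''},\qquad U_u=1-p_{|u|}+W_u,\qquad\pi_u=W_u/U_u.$$
Given $X$, draw independent variables $\xi_u\sim\text{Bernoulli}(\pi_u)$. Then $v\in T$ exactly when $\xi=1$ at $v$ and at all its ancestors. We use two consequences.

* **(M)** $\pi_u$ is a nondecreasing function of the $y_v$ in the subtree rooted at $u$, and depends on no other data.
* **(O)** The product of the $\pi_u$ along a segment of a branch ending at $v$ has odds proportional to $e^{y_v}$. If the product equals $e^{-z}$, raising $y_v$ by $z$ makes it at least $1/2$.

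Let $c_l=-\log\pi_{(l,0)}\in[0,\infty]$, evaluated at the pure noise $y_v=\epsilon_v^2/2$. For $s\in(1/3,1)$ and $\eta\in(0,1/9)$, define $l_1,l_2,l_3$ as the integer parts of
$$s\log_2n-(2s+\eta)\log_2\log n,\quad s\log_2n-(s+\eta)\log_2\log n,\quad s\log_2n+(1-2s+\eta)\log_2\log n.$$
Put
$$D_1(s)=\sum_{l_1<l\le l_2}c_l,\qquad D_2(s)=\sum_{l_2<l\le l_3}c_l,$$
$$F_s=\big\{D_1(s)\le(\log n)^{1+\eta},\ D_2(s)\le(s-3\eta)\log n\big\}.$$

**Lemma 6.** *Let $s=1/(2\alpha'+1)$. If the posterior contracts at radius $\gamma\varepsilon_n(\alpha')$ over $\mathcal H^{\alpha'}_{M'}$ for some $M'>0$, then $\mathbb P(F_s)\to0$.*

*Proof.* Suppose that $\mathbb P(F_s)\ge p>0$ along a subsequence. For each node $u_1$ of level $l_1$, let $u_2$ and $u_3$ be its leftmost descendants at levels $l_2$ and $l_3$. For small $c>0$, the function
$$f_0=c\sum_{u_1}\big(2^{-l_1/(2s)}\phi_{u_1}+2^{-l_2/(2s)}\phi_{u_2}\big)$$
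belongs to $\mathcal H^{\alpha'}_{M'}$. It has $\theta_{u_2}^2\ge c^2(\log n)^{1+\eta/s}$ and $\theta_{u_3}=0$.

Fix $u_1$. The variable $|\theta_u+\epsilon_u|$ stochastically dominates $|\epsilon_u|$. On the subtree of $u_1$, we can therefore construct a pure-noise array $y'$, independent of $(y_{u_2},y_{u_3})$, with $y'_u\le y_u$ for $u\ne u_2,u_3$.

With probability at least $p/2$, the array $y'$ satisfies the translate of $F_s$ to this subtree and has $y'_{u_2},y'_{u_3}\le\eta\log n$. Independently, with probability $n^{-s+2\eta-o(1)}$,
$$y_{u_2}\ge2(\log n)^{1+\eta},\qquad y_{u_3}\ge(s-2\eta)\log n.$$
When all this holds, (M) and (O) show that the products of the $\pi_u$ over the two segments, at levels $(l_1,l_2]$ and $(l_2,l_3]$, are each at least $1/2$.

Let $B_{u_1}$ be the event that $\xi=1$ on both segments and $(\epsilon_{u_3}+\zeta_{u_3})^2\ge2(s-2\eta)\log n$. Since $\zeta_{u_3}$ has the sign of $\epsilon_{u_3}$ with probability $1/2$, we have $\mathbb P_{f_0}(B_{u_1})\ge n^{-s+2\eta-o(1)}$. There are $2^{l_1}=n^{s-o(1)}$ such events, and they are independent. So one of them occurs with probability tending to one.

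For the corresponding $u_1$, either $u_1\notin T$ or $u_3\in T$. By (3), the error is at least
$$c2^{-\alpha'l_1}\ge c\,\varepsilon_n(\alpha')(\log n)^{\alpha'\eta}\qquad\text{or}\qquad c\sqrt{2^{l_3}\log n/n}\ge c\,\varepsilon_n(\alpha')(\log n)^{\eta/2},$$
respectively. This contradicts the assumed contraction. ∎

### 7.3. The cost of a whole branch

Let $A$ be the Borel set of $s\in(1/3,1)$ such that $\mathbb P(F_s)\to0$ for every rational $\eta\in(0,1/9)$.

**Lemma 7.** *Statement (8) holds for all $\alpha\in(0,1)$, $M>0$ and $0<\kappa<\int_{A\cap(1/3,t)}\frac s{1-s}\,ds$.*

*Proof.* Choose $\kappa<\kappa'<\kappa''$, a number $t'<t$ and a small rational $\eta$ such that, with $A'=A\cap(1/3,t')$,
$$\int_{A'}\frac{s-3\eta}{1-s+2\eta}\,ds>\kappa''.$$
Let $\ell=\lceil(t+t')L/2\rceil$ and $D=\sum_{l\le\ell}c_l$. We first show that $D\ge\kappa''H\log n$ with probability tending to one. It suffices to consider the event $\{D\le\log^2n\}$.

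For $s\in A'$ we have $l_3(s)\le\ell$. For a given $l$, the values $s\in(1/3,t')$ with $l_1(s)<l\le l_2(s)$ form an interval of length $O(1/H)$. Those with $l_2(s)<l\le l_3(s)$ form an interval of length at most $(1-s+2\eta+o(1))/H$, where $s$ is any of its points. Therefore
$$\int_{A'}D_1(s)\,ds\le\frac{CD}H,\qquad\int_{A'}\frac{D_2(s)}{1-s+2\eta}\,ds\le(1+o(1))\frac DH.\tag{16}$$

By the first bound, $D_1(s)\le(\log n)^{1+\eta}$ outside a subset of $A'$ of measure $O(\gamma/(\log n)^\eta)$. By Fubini's theorem and dominated convergence, the measure of $\{s\in A':F_s\text{ occurs}\}$ tends to zero in probability. Hence $D_2(s)>(s-3\eta)\log n$ on $A'$, outside a set of measure $o_P(1)$. The second bound in (16) now gives the claim.

Take $r=r_n(\kappa')$, $h=(r/M)^{1/\alpha}$ and $f_0(x)=(r-Mx^\alpha)_+$, which belongs to $\mathcal H^\alpha_M$. By (15), $\|\theta\|_2^2/2\le\kappa'H\log n$. Since $f_0$ is monotone and $\|f_0\|_1\le rh$,
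$$\sum_{|v|=l}|\theta_v|\le r\sqrt n\,\min(2^{l/2}h,\,2^{-l/2}).$$
It follows that
$$N:=\sum_{0\le|v|<L}|\theta_v\epsilon_v|=O_P(r\sqrt{nh})=o_P(H\log n).$$
Adding $f_0$ to the noise multiplies the posterior weight of each tree by a factor between $e^{-N}$ and $e^{\|\theta\|_2^2/2+N}$. Under pure noise, the node $(\ell,0)$ is selected with probability $e^{-D}$. Under $f_0$, therefore,
$$\bar\Pi[(\ell,0)\in T\mid X]\le\exp(-D+\kappa'H\log n+2N)\to0\quad\text{in probability}.$$

If $(\ell,0)\notin T$, the leftmost leaf has level at most $\ell$. On that leaf, and on $\mathcal A$, (4) gives
$$|f|\le2^\ell rh+C\sqrt{2^\ell\log n/n}=o(r).$$
Since $f_0(0+)=r$, we obtain $\|f-f_0\|_\infty\ge(1-o(1))r_n(\kappa')>r_n(\kappa)$ with probability tending to one. ∎

Under the hypothesis of (ii), Lemma 6 gives $A=(1/3,1)$, and Lemma 7 proves the assertion.

For (iii), let $A_0$ be the set of $t\in(1/3,1)$ at which the posterior contracts at a radius $o((H\log n/n)^{\alpha t})$ over some Hölder ball of index $t$. By Lemma 6, $A_0\subset A$. If $A_0$ had positive outer measure, so would $A_0\cap(1/3,t)$ for some $t\in A_0$. Lemma 7 would then give (8) at this $t$, for some $\kappa>0$ and every $M$. This contradicts $t\in A_0$. ∎

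## References

[1] Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34**.

[2] Autin, F. (2008). On the performances of a new thresholding procedure using tree structure. *Electron. J. Stat.* **2** 412–431.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**.

[4] Castillo, I. and Randrianarisoa, T. (2022). Optional Pólya trees: posterior rates and uncertainty quantification. *Electron. J. Stat.* **16**. arXiv:2110.05265.

[5] Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* **49**. arXiv:1910.07635.

[6] Chipman, H., George, E. I. and McCulloch, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.* **93**.

[7] Denison, D., Mallick, B. and Smith, A. (1998). A Bayesian CART algorithm. *Biometrika* **85**.

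[8] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**.

[9] Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43**.

[10] Jeong, S. and Ročková, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. *J. Mach. Learn. Res.* **24**.

[11] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**.

[12] Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**.

[13] Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* **16**.

[14] Ročková, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. *J. Amer. Statist. Assoc.* **119**. arXiv:2105.12793.

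[15] Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* **48**.

[16] Wong, W. H. and Ma, L. (2010). Optional Pólya tree and Bayesian inference. *Ann. Statist.* **38**.

[17] Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
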